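# Bijective-Contrastive Estimation with a Single Bijection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bijective-contrastive estimation (BCE) fits an energy model by classifying data against transformed data. Its uniqueness theorem uses a continuum of random bijections, and a single bijection was conjectured to be insufficient. We prove that in dimension $d\ge3$ any law of bijections can be replaced by one smooth diffeomorphism. This map identifies every positive density among all measurable energies. On a prescribed locally equicontinuous model, it also retains nearly all of the excess risk of the original law: the retained fraction can be arbitrarily close to one, and can decay arbitrarily slowly as the excess risk tends to zero. We show that some decay is unavoidable. As a consequence, one fixed classification problem attains nonparametric minimax rates up to an arbitrarily slowly growing factor.

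## 1. Introduction

The likelihood of an energy-based model contains a normalizing constant that usually cannot be computed. Score matching (Hyvärinen, 2005), noise-contrastive estimation (Gutmann and Hyvärinen, 2010) and conditional noise-contrastive estimation (CNCE, Ceylan and Gutmann (2018)) all avoid computing it. So does BCE (Lim et al., 2020), which compares a data point $x$ with its image under a random bijection $t$.

Lim et al. (2020, Theorem 1) prove that the BCE minimizer is the data density, provided that one draw of $t^{-1}x$ can reach almost all of $\mathbb R^d$. No countable collection of bijections meets this condition. They also conjecture that one classification problem does not determine the density. Their theorem says nothing about approximate minimizers.

We obtain their conclusion from one fixed diffeomorphism, together with a sharp quantitative guarantee. The diffeomorphism does not depend on the data density, yet it separates wrong energies from the true one almost as well as any given law of bijections does.

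## 2. BCE with One Bijection

### 2.1. What a contrast measures

All bijections are bimeasurable and preserve Lebesgue null sets in both directions. We write $J_t$ for the volume factor, which is $|\det Dt|$ for a diffeomorphism. For a law $\mu$ of bijections, we assume that $tx$, $t^{-1}x$ and $J_t(x)$ are jointly measurable in $(t,x)$.

Energies are real-valued, so we take the data density $p$ to be positive. The binary BCE loss is

$$
\mathcal L_\mu(f)=-\mathbb E_{t\sim\mu,\,x\sim p}\big[\log\pi(x)+\log(1-\pi(tx))\big],\qquad
\pi(x)=\frac{e^{-f(x)}}{e^{-f(x)}+e^{-f(t^{-1}x)}J_{t^{-1}}(x)} .
$$

Its excess risk is $R_\mu(p,f)=\mathcal L_\mu(f)-\mathcal L_\mu(-\log p)\in[0,\infty]$. We write $\mathcal L_T$ and $R_T$ when $\mu$ is concentrated on one map $T$.

The loss sees the error $u=-f-\log p$ only through the differences $u(tx)-u(x)$. One translation, for example, cannot detect periodic errors. To quantify this, put

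$$
a=p(x),\qquad b=p(tx)J_t(x),\qquad w=\frac{ab}{a+b},
$$

$$
Q_\mu(h)=\frac12\,\mathbb E_t\int w\,(h(tx)-h(x))^2dx,\qquad
\gamma(\mu,p)=\inf_{h}\frac{Q_\mu(h)}{\operatorname{Var}_p h},
$$

where the infimum is over nonconstant $h\in L^2(p)$. Thus $\gamma$ is the spectral gap of the chain that proposes $t^{\pm1}x$ and accepts by the rule of Barker (1965). Call $\mu$ *ergodic* if every set that is invariant under $\mu$-almost every $t$, modulo null sets, is null or conull.

**Proposition 1 (Uniqueness and stability)**

*(a) The minimizers of $\mathcal L_\mu$ are exactly the energies with $e^{-f}\propto p$ almost everywhere if and only if $\mu$ is ergodic.*

*(b) Let $\ell(s)=|s|-(1-e^{-2|s|})/2$, which is comparable to $\min(s^2,|s|)$. For every measurable $f$,*

$$
R_\mu(p,f)\ \ge\ \gamma(\mu,p)\,\inf_{c\in\mathbb R}\mathbb E_p\,\ell(u-c),
$$

*and no larger constant is valid.*

The hypothesis of Lim et al. (2020) implies ergodicity: for almost every $x$ in an invariant set, that set contains $t^{-1}x$ for almost every $t$.

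### 2.2. One bijection replaces any law

Call a family $\mathcal F$ of energies *regular* if it is equicontinuous on every compact set. An example is the family of all $C^1$ energies with $|\nabla f|\le G$, for any locally bounded function $G$. A pair $(p,f)$ is *admissible* if $f\in\mathcal F$ and $p\propto e^{-f_0}$ for some $f_0\in\mathcal F$. We impose no condition on the tails or on the size of $f-f_0$.

**Theorem 2 (Single-bijection BCE)** *Let $d\ge3$, let $\mu$ be any law of bijections of $\mathbb R^d$, and let $\mathcal F$ be regular. Let $\omega:[0,\infty]\to[0,1)$ be nondecreasing, with $\omega(r)\to0$ as $r\downarrow0$. There is a $C^\infty$ diffeomorphism $T$ of $\mathbb R^d$ with both of the following properties.*

*(i) For every positive density $p$ and every measurable energy $f^*$,*

$$
p\propto e^{-f^*}\ \text{a.e.}\iff \mathcal L_T(f^*)\le\mathcal L_T(f)\ \text{ for all measurable } f .
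$$

*(ii) For every admissible pair,*

$$
R_T(p,f)\ \ge\ \omega\big(R_\mu(p,f)\big)\,R_\mu(p,f). \tag{1}
$$

All proofs are in Appendix A. Part (i) is the conclusion of the original uniqueness theorem, with one map in place of a continuum. In part (ii) we may, for instance, take $\omega=0.99$ above any chosen threshold and let it decay like $1/\log\log(1/r)$ near zero. Proposition 1(b) then converts (1) into a bound on the error of the energy.

The construction has three ingredients. We first build an ergodic diffeomorphism whose orbits all leave every compact set. We then change coordinates so that it imitates $\mu$ between the cells of a fine grid. Finally, we conjugate by a map that stirs each cell, more finely in more distant cells. An oscillation too fine to be detected in its own cell is carried along the orbit to a cell where it can be detected. The cost of this transport does not depend on the stirring, which is why $\omega$ can decay as slowly as we please.

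### 2.3. Sharpness and variants

The requirement $\omega(0+)=0$ cannot be removed, even if discontinuous bijections are allowed.

**Theorem 3 (Decay is necessary)** *For every single bijection $T$ and every positive density $p$, we have $\gamma(\delta_T,p)=0$.*

*Suppose also that $\gamma(\mu,p)>0$, and that $\mathcal F$ contains $-\log p-\tau h$ for each $h\in C_c^\infty$ and all sufficiently small $|\tau|$. Then no bijection satisfies (1) with $\omega(0+)>0$.*

These hypotheses hold for Gaussian $p$, additive Gaussian noise, and the model of all $1$-Lipschitz perturbations of $-\log p$. Indeed, the Gaussian random-walk Metropolis chain has a positive gap on a Gaussian target (Andrieu et al., 2022, Theorem 1), and Barker's acceptance probability is at least half that of Metropolis.

No factor above one can be promised in (1) either. For a fixed pair with bounded $u$, the supremum of $R_\mu$ over all laws is finite, and $\mu$ may nearly attain it.

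Positivity of $p$ is needed even if infinite energies are allowed. When $p$ has compact support, the loss of one diffeomorphism ignores $f$ outside a compact set.

For $d=2$, our proof still gives (ii). Property (i) alone follows for $d=2$ from Proposition 1 and the ergodic diffeomorphisms of the disc constructed by Anosov and Katok (1970). We do not know whether one planar map can have both properties.

### 2.4. Relation to conditional noise-contrastive estimation

BCE with symmetric additive noise is an instance of CNCE, for which Ceylan and Gutmann (2018) prove a nonparametric estimation theorem. Contrasts with transformed data already appear in Gutmann and Hirayama (2011). Ryu et al. (2024) extend CNCE to other convex losses and give finite-sample bounds for bounded exponential families. Yu et al. (2026) prove nonparametric consistency for contrasts in space and time. These consistency results use random perturbations. We know of no earlier comparison such as (1) for one deterministic contrast.

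Proposition 1 is in the spirit of the links between Poincaré inequalities and score matching (Koehler et al., 2023; Qin and Risteski, 2023), and between CNCE and Markov chains (Olmin et al., 2024). Its proof uses the extrapolation argument of Matoušek (1997). The absence of a gap for one transformation is classical (Schmidt, 1981); we give a short proof using the min-hash device of Broder (1997).

The proof of Theorem 2 borrows conjugation by stirring maps from Anosov and Katok (1970), as well as the classical ideas of Rokhlin towers and of cutting and stacking. Weak approximation of couplings by diffeomorphisms is also known (Brenier and Gangbo, 2003). Such an approximation leaves a fixed additive error, so it gives neither uniqueness nor a bound at small excess risk. Theorem 2 handles every scale with the same map.

## 3. Estimation from samples

Let $p_{\rm ref}$ be the standard Gaussian density. Let $\mathcal F=-\log p_{\rm ref}+\mathcal H$, where $\mathcal H$ is a set of bounded continuous functions that is totally bounded in the supremum norm. Let $\mathcal F_n\subset\mathcal F$ be an $\varepsilon_n$-net with $1+\log|\mathcal F_n|\le n\varepsilon_n^2$.

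**Corollary 4 (Rates with one bijection)** *Let $d\ge3$ and $\kappa_n\to\infty$. There is a diffeomorphism $T$, independent of $n$ and $p$, with the following property. If $\hat f$ minimizes the empirical version of $\mathcal L_T$ over $\mathcal F_n$ on $n$ independent samples, and $\hat p\propto e^{-\hat f}$, then*

$$
\sup_p\ \Pr\big(D_{KL}(p\|\hat p)>\kappa_n\varepsilon_n^2\big)\to0,
$$

*where the supremum is over the densities of the model.*

For example, let $\mathcal H$ be an $s$-Hölder ball on $[0,1]^d$, composed with the coordinatewise normal distribution function. Then $\varepsilon_n^2\asymp n^{-2s/(2s+d)}$, which is the minimax rate (Yang and Barron, 1999).

## 4. Difficulties in using the construction

Theorem 2 is an existence theorem. The map depends on $\mu$, $\mathcal F$ and $\omega$, its derivatives can be very large, and we do not bound the cost of evaluating it. The guarantee is also relative to $\mu$, so a weak law gives a weak bound. The theorem therefore does not resolve the optimization difficulties that Lim et al. (2020) report in high dimension.

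## 5. Conclusion

One smooth bijection can identify every positive density while retaining nearly all the excess risk of any law of bijections on a regular model. The retained fraction must in general vanish with the excess risk, but it can do so arbitrarily slowly. Finding maps of this kind that are cheap to evaluate remains open.

## Appendix A. Proofs

### A.1. The excess risk

Let $k(v)=e^v-1-v$ and $\rho(v)=k(-|v|)$, so that $k(v)\ge\rho(v)\ge\frac13\min(v^2,|v|)$. Define

$$
\Psi(a,b;y,z)=(a+b)\log\frac{ae^y+be^z}{a+b}-ay-bz=\min_c\big[a\,k(y-c)+b\,k(z-c)\big]. \tag{2}
$$

The second form shows that $\Psi$ is nondecreasing and $1$-homogeneous in $(a,b)$.

Put $A=ae^{u(x)}$ and $B=be^{u(tx)}$. Substituting $x\mapsto tx$ in the first term of the loss gives

$$
\mathcal L_\mu(f)=\mathbb E_t\int\big[a\log(1+B/A)+b\log(1+A/B)\big]dx.
$$

At $u=0$ this is at most $2\log2$. Subtracting that value yields

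$$
R_\mu=\mathbb E_t\int\Psi\big(a,b;u(x),u(tx)\big)\,dx. \tag{3}
$$

As a function of $s=z-y$, $\Psi$ and its derivative vanish at $0$, and its second derivative lies between $we^{-|s|}$ and $we^{|s|}$. Hence

$$
\tfrac12we^{-|s|}s^2\le w\rho(s)\le\Psi\le\tfrac12we^{|s|}s^2. \tag{4}
$$

We also need a perturbation bound. We have $k(v+s)=e^sk(v)+(e^s-1)v+k(s)$. Treating $|v|\ge1$ and $|v|<1$ separately gives $|sv|\le3(|s|+\lambda)k(v)+s^2/\lambda$ for every $\lambda>0$. Therefore

$$
k(v+s)\le e^{|s|}\big[(1+3|s|+3\lambda)\,k(v)+(1+1/\lambda)\,s^2\big]. \tag{5}
$$

**Proof of Proposition 1**

(a) By (3) and (4), $R_\mu=0$ exactly when $u(tx)=u(x)$ for almost every $(t,x)$. The sublevel sets of such a $u$ are invariant, so ergodicity forces $u$ to be constant. Conversely, the indicator of a nontrivial invariant set is a nonconstant $u$ with $R_\mu=0$.

(b) Note that $\ell(s)=\rho(2s)/2$, and set $\phi(s)=\operatorname{sign}(s)\sqrt{\ell(s)}$. On $[0,\infty)$, the function $\rho'^2-2\rho\rho''$ starts at zero and has derivative $-2\rho\rho'''\ge0$. So $\phi$ is concave there. Since $\phi$ is odd and increasing,

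$$
(\phi(y)-\phi(z))^2\le4\phi(|y-z|/2)^2=2\rho(y-z).
$$

We may assume $\gamma>0$ and $R_\mu<\infty$. Let $u_M$ be $u$ clipped to $[-M,M]$, and choose $c_M$ with $\mathbb E_p\phi(u_M-c_M)=0$. Clipping does not increase differences, so (4) gives

$$
R_\mu\ge Q_\mu\big(\phi(u_M-c_M)\big)\ge\gamma\,\mathbb E_p\ell(u_M-c_M).
$$

Since $u$ is finite, this bound keeps $c_M$ bounded. Fatou's lemma along a convergent subsequence proves the inequality.

For sharpness, take $u=\tau h$ with $h$ bounded, and let $\tau\to0$. Then

$$
\tau^{-2}R_\mu\to Q_\mu(h),\qquad \tau^{-2}\inf_c\mathbb E_p\ell(u-c)\to\operatorname{Var}_ph. \tag{6}
$$

As $w\le\min(a,b)$, we have $Q_\mu(h)\le2\|h\|_{L^2(p)}^2$. The infimum defining $\gamma$ may therefore be taken over any dense subspace of $L^2(p)$, and in particular over bounded functions. ∎

### A.2. Three geometric lemmas

We use three classical facts. In the first two, $U\subset\mathbb R^d$ is open and connected, and $d\ge2$.

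- Two orientation-preserving smooth embeddings of a closed $d$-ball in $U$ differ by a compactly supported diffeomorphism of $U$ (the disc theorem; Palais, 1960).
- Every permutation of finitely many points of $U$ extends to a compactly supported diffeomorphism of $U$ (Michor and Vizman, 1994).
- A paracompact smooth manifold in which every compact set lies in an open subset diffeomorphic to $\mathbb R^d$ is diffeomorphic to $\mathbb R^d$ (Brown and Stallings; see Milnor, 1964).

**Lemma 5 (Extension)** *Let $d\ge2$. Let $(\alpha_i)$ and $(\beta_i)$ be finite or countable families of orientation-preserving smooth embeddings of neighborhoods of $[0,1]^d$ in $\mathbb R^d$. Suppose that within each family the images of the cube are disjoint and locally finite. Then some diffeomorphism $\Phi$ of $\mathbb R^d$ satisfies $\Phi\circ\alpha_i=\beta_i$ on the cube for all $i$.*

**Proof** Choose disjoint, locally finite, connected open neighborhoods $U_i$ of the images in the first family, and likewise $U_i'$ for the second. Pick nonzero points $x_i\in U_i$ and $x_i'\in U_i'$, all distinct.

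Choose radii $0=r_0<r_1<\cdots\to\infty$ that avoid the norms of these points, such that whenever one point of a pair has norm below $r_j$, both have norm below $r_{j+1}$. Each pair can then be assigned to an annulus $\{r_{j-1}<|x|<r_{j+1}\}$ containing it.

In each annulus, take a compactly supported diffeomorphism that swaps the points of each assigned pair and fixes the other marked points. Annuli of equal parity are disjoint. Applying all the even maps and then all the odd maps gives an orientation-preserving diffeomorphism $F$ with $F(x_i)=x_i'$.

For each $i$, enlarge the cube slightly to a smooth convex body, which is diffeomorphic to a closed ball. Choose an orientation-preserving embedding $\nu_i$ of it in $U_i\cap F^{-1}U_i'$. The disc theorem, applied in each $U_i$ and each $U_i'$, gives diffeomorphisms $G,G'$ with $G\alpha_i=\nu_i$ and $G'F\nu_i=\beta_i$ for all $i$. Take $\Phi=G'FG$. ∎

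The next lemma is standard (Anosov and Katok, 1970; Brenier and Gangbo, 2003).

**Lemma 6 (Stirring)** *Let $d\ge2$ and $\tau>0$. Let $(E_i)$ and $(E_i')$ be finite measurable partitions of a cube with $|E_i|=|E_i'|$. There is a smooth volume-preserving diffeomorphism, equal to the identity near the boundary, that maps each $E_i$ into $E_i'$ outside a set of measure at most $\tau$.*

**Proof** A permutation of the cubes of a fine grid matches the partitions up to small measure. Every permutation is a product of transpositions of adjacent cubes, so it suffices to exchange two adjacent cubes up to arbitrarily small measure.

Their union is a planar rectangle, centered at $0$ say, times a cube. Take a smooth norm on the plane whose unit ball nearly fills the rectangle. The Hamiltonian flow of $\|z\|^2$ has the same period on all level curves, and its half-period map is $z\mapsto-z$.

Run this flow for a time that depends smoothly on $\|z\|$ and on the remaining coordinates. Let the time be half a period outside a set of small measure, and zero near $z=0$ and near the boundary. In action-angle coordinates this map is a shear, so it preserves volume. ∎

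**Lemma 7 (An ergodic map with no trapped orbit)** *For $d\ge3$, there is an ergodic orientation-preserving $C^\infty$ diffeomorphism $S$ of $\mathbb R^d$ with no bounded forward orbit.*

**Proof**

**Step 1: stacking a box.** Let $X=(-L,L)\times D$, where $L\ge1$ and $D\subset\mathbb R^{d-1}$ is an open cube. Fix a large integer $M$ and put $m=M^{d-1}$. Cut $D$ into $m$ equal cubical blocks, and cut each block into $m$ equal cubes. Shrink these by the factor $1-1/M$ to get disjoint closed cubes $z_i+P$. Give them phases $\theta_i$ that run through $1/m,\dots,m/m$ within each block.

Since $d-1\ge2$, Lemma 5 gives a diffeomorphism $G$ of $\mathbb R^{d-1}$ that maps $z_i+P$ homothetically onto $i\mathbf e_1+[0,\frac12]^{d-1}$. The local diffeomorphism

$$
W(y)=(e^{y_2}\cos2\pi y_1,\ e^{y_2}\sin2\pi y_1,\ y_3,\dots,y_{d-1})
$$

identifies exactly the points that differ by an element of $\mathbb Z\mathbf e_1$.

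Choose a smooth $A:\mathbb R\to\mathbb R$ with $A(y+1)-A(y)>2L+4$ that is constant and congruent to $\theta_i$ modulo $1$ on $[i,i+\frac12]$. A large integer multiple of a smooth staircase, plus a function with values in $[0,1]$, will do. Set

$$
I(s,z)=\big(s+A(G(z)_1),\ W(G(z))\big).
$$

This local diffeomorphism preserves the vector field $\partial_s$ and is injective on $X^+=(-L-2,L+2)\times D$. Choose a box $X'=(-L',L')\times D'$ containing $I(X^+)$.

Let $h:X'\to[0,1]$ be $1$-periodic in $s$. Then $h(I(s,z_i+y))=F(s+\theta_i,y)$ for a function $F$ on $(\mathbb R/\mathbb Z)\times P$ that does not depend on $i$. Write $\bar F$ for its mean. For each $\varphi\in L^1(X)$, we claim that

$$
\int_X\varphi\cdot(h\circ I)-\bar F\int_X\varphi\to0\quad\text{as }M\to\infty,\text{ uniformly in }h. \tag{7}
$$

To see this, sum $\varphi$ over integer shifts of $s$. By density, we may assume that the result is continuous on $(\mathbb R/\mathbb Z)\times\overline D$. Up to $o(1)$, we may discard the gaps between cubes and freeze the argument $z$ of $\varphi$ on each block. After shifting $s$, the function $F$ is integrated against the block average $m^{-1}\sum_i\varphi(s-\theta_i,z)$. This converges uniformly to $\int_0^1\varphi(s',z)ds'$, which proves (7).

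**Step 2: iteration.** Repeating Step 1 gives embeddings $X_1\hookrightarrow X_2\hookrightarrow\cdots$. Once $X_i$ is built, fix a dense sequence $(\varphi_{i,l})_l$ in $L^1(X_i)$. At stage $j$, push the $\varphi_{i,l}$ with $i,l\le j$ forward to $X_j$ as densities. Choose $M$ so that the error in (7) is at most $1/j$ for each of them.

The union of the $X_j$ along these embeddings is diffeomorphic to $\mathbb R^d$, by the theorem of Brown and Stallings. The field $\partial_s$ is complete on it, because every point of $X_j$ flows for time $\pm2$ within $X_{j+1}$. Let $S$ be its time-one map. A forward orbit starting in $X_j$ visits $X_j^+\setminus X_j$, so no forward orbit stays in a compact set.

Let $h$ be the indicator of an invariant set. Up to a null set, it is $1$-periodic in $s$ on every $X_j$. Hence there are numbers $\bar F_j\in[0,1]$ with

$$
\Big|\int\varphi_{i,l}\,h-\bar F_j\int\varphi_{i,l}\Big|\le1/j\qquad(i,l\le j).
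$$

Passing to a convergent subsequence of $(\bar F_j)$ shows that $h$ is constant almost everywhere. ∎

### A.3. Proof of Theorem 2

The map $T$ will be smoothly conjugate to the map $S$ of Lemma 7. It is then ergodic, and (i) follows from Proposition 1(a). For (ii) we use only that $S$ preserves orientation and has no bounded forward orbit. When $d=2$, a translation has these two properties.

Fix $\varepsilon\in(0,1/10]$ with $e^{-11\varepsilon}\ge\omega(\infty)$. Let $\eta\in(0,\varepsilon/7]$ be a number to be fixed in Step 7. Constants written $C_\varepsilon$ depend only on $\varepsilon$. By (2), and by (5) with $\lambda=\varepsilon/7$,

$$
\Psi(a,b;y+s,z+s')\le e^\varepsilon\Psi(a,b;y,z)+C_\varepsilon(as^2+bs'^2)\qquad(|s|,|s'|\le\eta). \tag{8}
$$

**Step 1: flattening the model.** Let $\Gamma$ be a diffeomorphism. The excess risk is unchanged if we replace each $t$ by $\Gamma^{-1}t\Gamma$ and each energy $f$, including $-\log p$, by $f\circ\Gamma-\log J_\Gamma$. Regularity is preserved. We choose $\Gamma$ so that every new energy varies by at most $\eta/2$ between points at sup-distance at most $2$.

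Let $\zeta$ be smooth, positive, nonincreasing, and constant on $[0,1]$. We can take $\zeta$ below any given positive continuous function, with $\sup|\zeta'|$ arbitrarily small: use $\sum_{i\ge1}\zeta_i\chi(r-i)$, where the $\zeta_i>0$ are small and $\chi$ is a smooth cutoff falling from $1$ to $0$ on $[0,1]$.

Solve $r'=\zeta(r)$ with $r(0)=0$, and set $\Gamma(y)=r(|y|)y/|y|$. This is a diffeomorphism that is linear near $0$. With $s=|y|$, we have $J_\Gamma=\zeta(r)(r/s)^{d-1}$ and

$$
\|D\Gamma\|=r/s\le2\zeta(r/2),\qquad|\nabla\log J_\Gamma|\le\sup|\zeta'|+d\,\zeta(0).
$$

Suppose $4\sqrt d\,\zeta(0)\le1$. A segment of length at most $2\sqrt d$ starting at $y$ then has an image of length at most $1$, and hence of length at most $4\sqrt d\,\zeta\big((|\Gamma y|-1)_+/2\big)$. By regularity, a small enough $\zeta$ gives the required bound. We work in these coordinates from now on.

For $n\in\mathbb Z^d$, let $C_n=n+[0,1)^d$ and $p_n=p(n)$. Let $H_n$ and $V_n$ be the mean and variance of $u$ under Lebesgue measure on $C_n$. Both $u$ and $\log p$ vary by at most $\eta$ on the union of two adjacent cells. In particular,

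$$
\sum_np_n\le2,\qquad V:=\sum_np_nV_n\le2\eta^2. \tag{9}
$$

**Step 2: replacing $\mu$ by a locally finite network.** A *network* is a countable set of directed edges. Each edge has two ends: a source $(n,v)$ and a target $(n',v')$, consisting of a cell and a positive volume. The *cost* of a network is

$$
\sum_{\text{edges}}\Psi(p_nv,\ p_{n'}v';\ H_n,H_{n'}).
$$

The two *loads* of a cell are its total source volume and its total target volume.

For $n,n'\in\mathbb Z^d$ and $l\in\mathbb Z$, put

$$
v=\mathbb E_t\big|\{x\in C_n:\ tx\in C_{n'},\ e^{l\varepsilon}\le J_t(x)<e^{(l+1)\varepsilon}\}\big|,\qquad v'=e^{l\varepsilon}v,
$$

and create an edge whenever $v>0$. All loads are at most $1$; for targets this follows from the change-of-variable formula. Let $\mathcal N$ be the cost of this network. By (3), (8) and the monotonicity of $\Psi$,

$$
R_\mu\le e^{3\varepsilon}\mathcal N+C_\varepsilon V. \tag{10}
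$$

We also introduce an *auxiliary network*, with cost $\mathcal N_0$. At each $n$ it has a loop with both volumes $\varepsilon$, and edges $n\to n+\mathbf e_i$ for $1\le i\le d$ with both volumes $\varepsilon/d$.

The first network may have infinitely many ends in one cell, so we relocate most of them. Enumerate the cells as $n_1,n_2,\dots$. For $i<j$ there is $M_{ij}\ge1$ such that, for all admissible pairs and all $c$,

$$
p_{n_i}k(H_{n_i}-c)\le M_{ij}\,p_{n_j}k(H_{n_j}-c)+M_{ij}\,\mathcal N_0. \tag{11}
$$

Indeed, along a fixed lattice path from $n_i$ to $n_j$, the ratios of the $p_n$ and the differences of the $H_n$ are uniformly bounded. By (4) and Cauchy–Schwarz, $p_{n_i}(H_{n_i}-H_{n_j})^2$ is at most a constant times $\mathcal N_0$. Now (5) gives (11).

The volumes of the ends at $n_i$ have a finite sum. We can therefore split these ends into finite groups $E_{ii},E_{i,i+1},\dots$ such that, for $j>i$, the group $E_{ij}$ has total volume at most $\varepsilon2^{-i-j}/M_{ij}$. For $j>i$, move the ends in $E_{ij}$ to the cell $n_j$ and multiply their volumes by $M_{ij}$.

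Every cell now has finitely many ends, and each load has grown by at most $\varepsilon$. By (2) and (11), the new cost $\mathcal N'$ satisfies $\mathcal N\le\mathcal N'+\varepsilon\mathcal N_0$. Add the auxiliary edges. The result is a locally finite network, independent of $(p,f)$, with loads at most $1+3\varepsilon\le e^{3\varepsilon}$ and cost

$$
\mathcal N''=\mathcal N'+\mathcal N_0\ge\mathcal N. \tag{12}
$$

**Step 3: realizing the network by a conjugate of $S$.** Choose an integer $L$ with $1-1/L\ge e^{-\varepsilon}$. Cut the first-coordinate interval of each cell into $L$ equal layers. In each layer, assign disjoint intervals of length $e^{-3\varepsilon}v/L$ to the outgoing edges. Separately, assign disjoint intervals of length $e^{-3\varepsilon}v'/L$ to the incoming edges. The two assignments may overlap.

For $i<L$, map the outgoing interval of each edge in layer $i$ onto its incoming interval in layer $i+1$ by the increasing affine map. This defines an injective partial map whose orbits have at most $L$ points.

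Classify points by their cell, their layer, and the edges that their orbit uses at each layer. Each cell contains finitely many classes, each class is a finite union of intervals, and the map carries classes in its domain affinely onto classes. The nondegenerate component intervals therefore form finite chains.

Multiply these intervals by the remaining $d-1$ sides of their cells. Shrink the closed boxes so obtained about their centers by the volume factor $e^{-\varepsilon}$. This gives a locally finite family of disjoint boxes, arranged in chains $B_0\to B_1\to\cdots$. We call the increasing diagonal affine map $B_i\to B_{i+1}$ a *link*. The links belonging to one edge have Jacobian $v'/v$ and total source volume $\sigma v$, where

$$
\sigma=e^{-4\varepsilon}(1-1/L)\ge e^{-5\varepsilon}.
$$

The homeomorphism $S$ has no periodic points. We can thus choose a small cube $D$ for each chain so that all the sets $S^iD$, $0\le i<L$, are disjoint and locally finite; it suffices to choose the cubes successively farther away. By Lemma 5, there is a diffeomorphism $\Phi$ such that, for every box $B_i$ of every chain, $\Phi S^i$ is the increasing diagonal affine map from $D$ onto $B_i$. Then $T_0=\Phi S\Phi^{-1}$ extends all the links.

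**Step 4: comparison up to the variation within cells.** Let $\Theta$ be any volume-preserving diffeomorphism that preserves each cell. Put

$$
T=\Theta T_0\Theta^{-1},\qquad g=u\circ\Theta .
$$

On $C_n$, the function $g$ still has mean $H_n$ and variance $V_n$. By (3), $R_T=\sum_nR^{(n)}$, where

$$
R^{(n)}=\int_{C_n}\Psi\big(p(\Theta x),\ p(\Theta T_0x)J_{T_0}(x);\ g(x),g(T_0x)\big)\,dx .
$$

On the links, apply (8) with the cell means as the perturbed values. Integrating gives $\sigma e^{-\eta}\mathcal N''\le e^\varepsilon R_T+C_\varepsilon V$. Together with (10) and (12), this yields

$$
R_\mu\le e^{10\varepsilon}R_T+C_\varepsilon V. \tag{13}
$$

**Step 5: stirring the cells.** Write $|n|$ for the sup-norm. Let $\delta_0\ge\delta_1\ge\cdots$ be any positive tolerances. We claim that $\Theta$ can be chosen so that, for all admissible pairs and all $n$,

$$
p_nV_n\le C_\varepsilon R^{(n)}+p_n\delta_{|n|}. \tag{14}
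$$

Fix $n$ and $\tau>0$. By regularity, we can cut $C_n$ into $m\ge2$ equal cubes on each of which every admissible $u$ varies by at most $\tau$. The means of $u$ on these cubes have variance at least $V_n-\tau^2$.

Color $C_n$ with $m$ colors as follows. Parametrize a box at position $i$ of its chain by $[0,1]^d$, using the increasing diagonal affine map. Color its points by the $(i+1)$-st base-$m$ digit of the first parameter. Divide the rest of the cell equally among the colors. Each color has volume $1/m$. Moreover, if $x$ is uniform on the source of an auxiliary loop link, the colors of $x$ and $T_0x$ are independent and uniform.

By Lemma 6, choose $\Theta$ on $C_n$ to send each color into its own small cube, outside a set of measure $\tau$. The auxiliary loop links preserve volume and have total source volume $\sigma\varepsilon$. The average of $(g\circ T_0-g)^2$ over them is therefore at least $2V_n-C_\varepsilon\tau$. For small $\tau$, this is at least $V_n-\delta_{|n|}$.

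On these links, (4) bounds the integrand of $R^{(n)}$ below by $\frac1{12}p_n(g\circ T_0-g)^2$. This proves (14). The maps chosen in the different cells are the identity near the cell boundaries, so they form one smooth $\Theta$.

**Step 6: carrying fine oscillations outward.** We show that for every $j\ge0$,

$$
R_\mu\le A_j\,(R_T+\delta_j), \tag{15}
$$

where $A_j$ is independent of the admissible pair, of the tolerances and of $\Theta$. For $j=0$, sum (14) and use (13). This gives a constant $A_0$ that depends only on $\varepsilon$.

Let $j\ge1$, and let $K_j$ be the closure of $\bigcup_{|n|<j}C_n$. By (14),

$$
\sum_{|n|\ge j}p_nV_n\le C_\varepsilon R_T+2\delta_j. \tag{16}
$$

It remains to treat the cells in $K_j$. Every forward orbit of $T_0$ leaves $K_j$. By compactness, the first exit times of points in $K_j$ are bounded by some $N$. Choose $l>j$ with $T_0^iK_j\subset K_l$ for $0\le i\le N$.

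In the rest of this step, the constants in $\lesssim$ depend only on $j,d,\varepsilon$ and $T_0$. On $K_l\cup T_0K_l$, the function $p\circ\Theta$ is comparable to $p(0)$, and $g$ has bounded oscillation. These bounds follow from Step 1 and do not depend on $\Theta$, because $\Theta$ preserves cells. Also, $J_{T_0}$ is bounded below on $K_l$. Hence (4) gives

$$
p(0)\int_{K_l}(g\circ T_0-g)^2\lesssim R_T. \tag{17}
$$

For adjacent cells $n,n'$ in the shell $j\le|n|<l$, the auxiliary links between them give

$$
(H_n-H_{n'})^2\lesssim V_n+V_{n'}+\int_{K_l}(g\circ T_0-g)^2 .
$$

The shell is finite and connected in the lattice. Let $H$ be the mean on one of its cells. By (16) and (17),

$$
p(0)\int_{K_l\setminus K_j}(g-H)^2\lesssim R_T+\delta_j. \tag{18}
$$

If $x\in K_j$ first exits at time $m\le N$, then $T_0^mx\in K_l\setminus K_j$ and

$$
|g(x)-H|\le\sum_{i<m}|g(T_0^{i+1}x)-g(T_0^ix)|+|g(T_0^mx)-H| .
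$$

Square this inequality, integrate, and change variables in each term. The Jacobians of $T_0^i$, $i\le N$, are bounded below on $K_j$. So (17) and (18) imply

$$
\sum_{|n|<j}p_nV_n\lesssim p(0)\int_{K_j}(g-H)^2\lesssim R_T+\delta_j .
$$

Combining this with (16) and (13) proves (15).

**Step 7: choosing the parameters.** The choices are made in the following order.

1. Choose $r_0>0$ with $\omega(r_0)\le1/(2A_0)$. This can be done before choosing $\eta$, since $A_0$ depends only on $\varepsilon$.
2. Choose $\eta$ with $2C_\varepsilon\eta^2\le(1-e^{-\varepsilon})r_0$, where $C_\varepsilon$ is the constant in (13).
3. Carry out Steps 1–3. This fixes $T_0$, and hence all the $A_j$.
4. Choose $r_0>r_1>\cdots\to0$ with $\omega(r_j)\le1/(2A_j)$.
5. Choose nonincreasing tolerances $\delta_j\le r_{j+1}/(2A_j)$, and construct $\Theta$ by Step 5.

If $R_\mu>r_0$, including $R_\mu=\infty$, then (9) and (13) give

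$$
R_T\ge e^{-11\varepsilon}R_\mu\ge\omega(R_\mu)R_\mu.
$$

If $r_{j+1}<R_\mu\le r_j$, then (15) gives

$$
R_T\ge\frac{R_\mu}{A_j}-\delta_j\ge\frac{R_\mu}{2A_j}\ge\omega(R_\mu)R_\mu .
$$

The case $R_\mu=0$ is trivial. Undoing the change of coordinates in Step 1 completes the proof. ∎

### A.4. Proof of Theorem 3

Fix $m\ge1$ and partition $\mathbb R^d$ into cubes of side $1/N$. Give every cube an independent uniform rank in $[0,1]$ and an independent uniform sign. Let $h(x)$ be the sign of the lowest-ranked cube visited by $x,Tx,\dots,T^{m-1}x$.

If $x$ has period at most $m$, then $h(Tx)=h(x)$. Otherwise $x,\dots,T^mx$ lie in distinct cubes for large $N$, and $\Pr(h(Tx)\ne h(x))\le2/(m+1)$. Since $w\le p$,

$$
\limsup_{N\to\infty}\mathbb E\,Q_{\delta_T}(h)\le\frac4{m+1}.
$$

Almost every pair $x,x'$ lies on distinct orbits. For such a pair, the two sets of visited cubes are eventually disjoint, and then $\mathbb E\,h(x)h(x')=0$. Dominated convergence gives $\mathbb E\operatorname{Var}_ph\to1$. Thus $\gamma(\delta_T,p)\le4/(m+1)$ for every $m$, and the gap is zero.

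For the second claim, fix $\delta>0$. Since $C_c^\infty$ is dense in $L^2(p)$, some nonconstant $h\in C_c^\infty$ has $Q_{\delta_T}(h)\le\delta\operatorname{Var}_ph$. Take $f=-\log p-\tau h$ and let $\tau\to0$. By (6), $R_\mu$ tends to zero through positive values, and $\lim R_T/R_\mu\le\delta/\gamma(\mu,p)$. So (1) forces $\omega(0+)\le\delta/\gamma(\mu,p)$, and $\delta$ was arbitrary. ∎

### A.5. Proof of Corollary 4

The family $\mathcal F$ is regular. The functions $u$ and $q=p/p_{\rm ref}$ are uniformly bounded over admissible pairs. Constants below depend only on these bounds.

**Step 1: a reference law.** Let $G$ be the coordinatewise normal distribution function. Let $\mu$ be the law of $x\mapsto G^{-1}(G(x)+\xi\bmod1)$, corrected on a null set, where $\xi$ is uniform on $[0,1]^d$. For each $x$, the point $tx$ has density $p_{\rm ref}$, and

$$
w=p_{\rm ref}(x)\frac{q(x)q(tx)}{q(x)+q(tx)}\gtrsim p(x)\,q(tx).
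$$

By (4), $R_\mu\gtrsim\operatorname{Var}_pu$. For $p_f\propto e^{-f}$, it follows that

$$
D_{KL}(p\|p_f)=\log\mathbb E_pe^{u-\mathbb E_pu}\lesssim\operatorname{Var}_pu\lesssim R_\mu(p,f). \tag{19}
$$

**Step 2: the empirical loss.** Let $T$ be any bijection. The excess loss of $f$ on one sample is $X_1+X_2$, corresponding to the two terms of $\mathcal L_T$. Both terms are uniformly bounded, and

$$
\mathbb Ee^{-X_1}+\mathbb Ee^{-X_2}=\int(a+b)\,dx=2.
$$

Hence $R_T=\mathbb E[k(-X_1)+k(-X_2)]\gtrsim\mathbb E(X_1+X_2)^2$.

Bernstein's inequality and a union bound now show that, with probability at least $1-\delta$, the empirical excess loss of every $f\in\mathcal F_n$ differs from $R_T(p,f)$ by at most

$$
\tfrac12R_T(p,f)+C\,\frac{\log(2|\mathcal F_n|/\delta)}{n}.
$$

By (4), some element of the net has $R_T\lesssim\varepsilon_n^2$. On the same event, therefore,

$$
R_T(p,\hat f)\lesssim\varepsilon_n^2\,(1+\log(1/\delta)). \tag{20}
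$$

**Step 3: choosing $T$.** Put $\lambda_n=\sqrt{\kappa_n}$ and

$$
\omega(r)=\min\Big\{\tfrac12,\ \sup\{\lambda_n^{-1/2}:\lambda_n\varepsilon_n^2\le r\}\Big\},
$$

with $\sup\emptyset=0$. This function is nondecreasing. It tends to zero as $r\downarrow0$, because only large $n$ then qualify. Let $T$ be given by Theorem 2.

Suppose that $n$ is large and $D_{KL}(p\|\hat p)>\kappa_n\varepsilon_n^2$. Then (19) gives $R_\mu(p,\hat f)\ge\lambda_n\varepsilon_n^2$, and (1) gives $R_T(p,\hat f)\ge\lambda_n^{1/2}\varepsilon_n^2$. By (20), the probability of this event tends to zero uniformly in $p$. ∎
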